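# Exact Convex Recovery of Images with Smooth Crossing Edges from Finitely Many Fan-Beam Views

Claude

*Autonomous unpublished manuscript*

**Abstract** We study few-view tomography in the continuum, regularized by the convex relaxation of Euler's elastica energy. Consider a piecewise constant image whose edges are smooth closed curves, each with a constant jump, meeting only at transversal double points. We prove that it is the unique minimizer given its fan-beam projections from any sufficiently dense finite set of sources in an arc of a surrounding circle. The arc may be arbitrarily short. The required density depends on the edges and on the arc, and is not explicit. No randomness is used, and the result covers the Shepp–Logan phantom with equally spaced sources. We also obtain Hölder stability with any prescribed exponent below 1/2, again for sufficiently dense sources. When the residual is measured in $H^{1/4}$, a saddle point exists and the primal-dual iteration of Zhang, Burger and Osher converges to the true image.

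**Keywords** Saddle point · Bregman iteration · Few-view tomography · Limited angle · Exact recovery · Elastica

## 1 Introduction

This paper asks when a convex reconstruction method returns the true image from finitely many X-ray views. Our starting point is the framework of Zhang, Burger and Osher [19], which extends Bregman iteration [14] to a family of primal-dual algorithms for

$$\min_u J(u)\quad\text{s.t. } Au=b. \tag{1.1}$$

Their convergence theory is finite dimensional and assumes that a saddle point exists. Their imaging experiment reconstructs the Shepp–Logan phantom [16] from 50 projections with total variation (TV) regularization. If the views are kept fixed and the grid is removed, two questions arise. Is there a saddle point, and is its primal part the phantom?

Finitely many views leave an infinite dimensional null space, so the answers depend on $J$. Numerical evidence for recovery by TV goes back to Candès, Romberg and Tao [5] and, for fan beams, to Sidky, Kao and Pan [17]. Discrete models are analyzed in [9]. In the continuum, Alberti, Felisi, Santacesaria and Trapasso [2] obtain stable recovery from a number of random views proportional, up to logarithms, to the wavelet sparsity. For an image with edges this number grows with the desired accuracy. Geometric tomography [10] gives uniqueness from a few views within classes such as convex bodies.

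For TV, Holler and Wirth [13] prove exact recovery of certain images with axis-parallel edges from Fourier data, using the anisotropic functional. De Castro, Duval and Petit [8] prove that curved shapes are stable under a nondegenerate source condition, and describe identifiability as mostly open. A source condition [4] is again the assumption that a saddle point exists.

The Shepp–Logan phantom presents a further difficulty: some of its ellipses cross. A crossing creates a corner in a level set, and corners obstruct the source condition for TV (see [6] and Sect. 5.4). We therefore take for $J$ the convex relaxation of the elastica energy developed by Bredies, Pock and Wirth [3] and by Chambolle and Pock [7]. It lifts edges to the space of positions and orientations, where crossing curves become disjoint.

Our main result, Theorem 2.2, answers both questions for this $J$, for fan beams with sources on a circle, and for smooth closed edges with transversal double points. It has three features.

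1. It holds for every image in this class, and the competitors are arbitrary images.
2. It holds for every sufficiently dense finite set of sources.
3. The sources may be confined to an arbitrarily short arc, in which case most edges can be invisible in the microlocal sense [15].

We do not bound the number of views explicitly. Each view is known for all rays of its fan. Corners of a single edge, T-junctions and parallel beams are not covered.

The proof has two parts. The first shows that finitely many views control all infinitesimal displacements of the edges, up to a compact term. If they did not, an outermost ray would lead to a functional equation between two pieces of edge and the source curve, and a circle cannot satisfy it. The computation adapts the classical argument for the converse of Abel's theorem [11, 18]. The second part is an approximate calibration, in the spirit of [1] and of the quadratically decaying certificates of [13]. Its error is confined to the crossings and is absorbed by means of the first part.

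Section 2 gives the formulation and the main theorem. Section 3 treats the linearized problem and Sect. 4 completes the proof. Section 5 contains the applications, including the convergence of the algorithm.

## 2 Primal-Dual Formulation

Let $\Omega$ be an open disc centered at the origin, $S$ a concentric circle of larger radius $R$, and $S_0\subset S$ a nonempty open arc. Images belong to $L^2(\Omega)$ and are extended by zero.

For a source $a\in S$, let $(\rho_a,t_a)$ be polar coordinates about $a$, with the angle $t_a\in I_0=(-\pi/2,\pi/2)$ measured counterclockwise from the inward normal. The view from $a$ is $A_au(t)=\int u\,d\rho$, where the integral is along the ray $(a,t)$. Thus

$$\int g\,A_au\,dt=\int u\,\frac{g(t_a)}{\rho_a}\,dx. \tag{2.1}$$

A finite set $\Theta\subset S_0$ is *$h$-dense* if every point of $S_0$ is within distance $h$ of it. We put $A=(A_a)_{a\in\Theta}$.

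On $Z=\overline\Omega\times\mathbb S^1\times\mathbb R$, with points $(x,\theta,\kappa)$, define

$$\tau=(\cos\theta,\sin\theta),\qquad L=\tau\cdot\nabla_x+\kappa\,\partial_\theta .$$

A *lift* of $u$ is a nonnegative measure $m$ on $Z$ with $W(m):=\int(1+\kappa^2)\,dm<\infty$ such that

$$\int L\psi\,dm=0,\qquad \int\omega\cdot\tau\,dm=\int u\,\operatorname{curl}\omega\,dx \tag{2.2}$$

for all smooth functions $\psi(x,\theta)$ and smooth vector fields $\omega(x)$. The regularizer is

$$J(u)=\inf\{W(m): m\text{ is a lift of }u\}. \tag{2.3}$$

This is the total squared curvature model of [7], written with the curvature as a variable. In terms of $m$, problem (1.1) is a linear program.

A bound on $W$ makes a family of measures tight and makes $\kappa$ uniformly integrable. Hence a finite infimum in (2.3) is attained, and $J$ is convex and lower semicontinuous in $L^1$. By (2.2), $|Du|(\mathbb R^2)\le J(u)$. The choice $\omega=-G(t_a)\nabla\rho_a$ gives

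$$\int G'A_au\,dt=-\int G(t_a)\,L\rho_a\,dm, \tag{2.4}$$

so that $\|A_au\|_{BV}\le CJ(u)$.

**Definition 2.1** Let $\Gamma$ be a finite disjoint union of circles $\Gamma_i$, and let $\gamma:\Gamma\to\Omega$ be a $C^\infty$ map of unit speed. Assume that no point has more than two preimages, and that the two tangents at a double point are linearly independent. Let $w_i$ be the winding number function of $\gamma|_{\Gamma_i}$, and write $u_\xi=\sum_i\xi_iw_i$. A *phantom* is an image $u^\dagger=u_{\xi^\dagger}$ with all $\xi_i^\dagger>0$.

Negative contrasts are obtained by reversing orientations. The double points are finite in number. Write $\gamma'=\tau(\theta_\gamma)$ and let $k=\theta_\gamma'$ be the curvature. By Green's formula, the image $m^\dagger$ of the measure $\sum_i\xi_i^\dagger\,ds|_{\Gamma_i}$ under $(\gamma,\theta_\gamma,k)$ is a lift of $u^\dagger$. We measure the deviation from it by

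$$e=\operatorname{dist}(\,\cdot\,,\operatorname{supp}m^\dagger)^2,\qquad E(m)=\int e\,dm\le CW(m).$$

Fix $0<\sigma<1$. For a function on an interval or on $\Gamma$, let

$$\mathcal Df(s)=\int\frac{|f(s)-f(s')|}{|s-s'|^{1+\sigma}}\,ds',\qquad \|f\|_\sigma=\|f\|_{L^1}+\|\mathcal Df\|_{L^1},$$

where $s'$ runs over the component containing $s$. This is the norm of $W^{\sigma,1}$. We set $b=Au^\dagger$ and

$$\delta(u)=\max_{a\in\Theta}\|A_au-b_a\|_\sigma .$$

**Theorem 2.2** *Let $u^\dagger$ be a phantom and let $0<\sigma<1$. There are $h,c,C>0$, depending only on $\gamma,\sigma,\Omega,S_0$, such that for every $h$-dense $\Theta\subset S_0$, every image $u$ and every lift $m$ of $u$,*

$$W(m)-W(m^\dagger)\ge cE(m)-C\delta(u), \tag{2.5}$$

$$\|u-u^\dagger\|_{L^1}\le C\big(\sqrt{W(m)E(m)}+\delta(u)\big). \tag{2.6}$$

*In particular, $J(u^\dagger)=W(m^\dagger)$, and $u^\dagger$ is the unique solution of (1.1).*

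The Lagrange multiplier is obtained from (2.5) in Sect. 5.3.

## 3 The Linearized Problem

A ray is *transversal* if it is not tangent to $\gamma$ at any intersection. Almost every line through a given point $x$ is transversal, by Sard's theorem applied to the direction of $\gamma(s)-x$.

A *box* is an open set of rays $S'\times I$, relatively compact in $S_0\times I_0$, where $S'$ is an arc and $I$ an interval. We require that, on a neighborhood of its closure, the rays are transversal and their intersection parameters are smooth functions $s_j(a,t)$ with values in disjoint short arcs of $\Gamma$. We call these functions *sheets*. Every transversal ray from $S_0$ lies in a box.

Put $T_a=t_a\circ\gamma$, write $\rho_a$ also for $\rho_a\circ\gamma$, and let $\lambda_a=\rho_a|T_a'|$. This is the sine of the angle between the ray and the edge. On a box, the view of a density $f$ carried by the edges is

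$$R_af(t)=\sum_j\frac{f(s_j)}{\lambda_a(s_j)}. \tag{3.1}$$

The curvature of the source curve enters through the following lemma.

**Lemma 3.1** *Suppose a ray in a box meets two sheets at distinct points of the plane. There are no smooth positive functions $H_1,H_2$ such that, on all nearby rays,*

$$(\rho_a^\sigma\lambda_a^{-1-\sigma}H_1)(s_1)=(\rho_a^\sigma\lambda_a^{-1-\sigma}H_2)(s_2). \tag{3.2}$$

*Proof* Rotate so that the ray is vertical, and write nearby lines as $x_1=p+qx_2$. Let $y_1,y_2,y_3$ be the heights of the two edge points and of the source. They are distinct smooth functions of $(p,q)$. In this proof a prime denotes $\partial_p$.

The vector field $Y_i=\partial_q-y_i\partial_p$ turns the line about its $i$th point, so it annihilates every function of that point. Hence

$$\partial_qy_i=y_iy_i',\qquad Y_i\log|y_i-y_j|=y_j'\quad(j\ne i). \tag{3.3}$$

For $i=1,2$, let $U_i$ be a primitive of $H_i^{1/(1+\sigma)}$ evaluated at $s_i$, and let $z_i=U_i'$. Differentiating $Y_iU_i=0$ in $p$ gives $Y_i\log|z_i|=y_i'$. Moreover,

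$$|z_i|=\frac{H_i(s_i)^{1/(1+\sigma)}}{\lambda_a(s_i)\sqrt{1+q^2}},\qquad \rho_a(s_i)=|y_i-y_3|\sqrt{1+q^2}.$$

Put $\varpi=\sigma/(1+\sigma)$. By (3.2), the function

$$v=\log|z_i|+\varpi\log|y_i-y_3|+\log|y_1-y_2|$$

is the same for $i=1$ and $i=2$. Let $M_n=y_1^n+y_2^n+\varpi y_3^n$. Then $Y_1v=Y_2v=M_1'$. It follows that $v'=0$ and $\partial_qv=M_1'$, and so $M_1''=0$.

By (3.3), $(n+1)\partial_qM_n=nM_{n+1}'$. By induction, each $M_n$ is a polynomial in $p$ of degree at most $n$.

Now fix $q=0$. The elementary symmetric functions $e_1,e_2,e_3$ of the $y_i$ satisfy

$$e_1M_{n+2}-e_2M_{n+1}+e_3M_n=M_{n+3},\qquad n=0,1,2.$$

The matrix $(M_{i+j})_{0\le i,j\le2}$ is positive definite, since the $y_i$ are distinct and $\varpi>0$. Thus $e_1$ is a rational function of $p$, and so is $y_3=(e_1-M_1)/(1-\varpi)$. But $y_3^2=R^2-p^2$, which is not the square of a rational function. □

Given a finite nonnegative measure $\mu$ on $\Gamma$ and a box, let $\mu_{a,j}$ be the image under $T_a$ of the measure $\rho_a^{\sigma-1}\lambda_a^{-\sigma}\mu$ restricted to $s_j(a,I)$. If $\mu=H\,ds$, then $\mu_{a,j}$ has density $(\rho_a^\sigma\lambda_a^{-1-\sigma}H)(s_j)$ on $I$.

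**Lemma 3.2** *Suppose that, for every box, every $a\in S'$ and every sheet $i$,*

$$\mu_{a,i}\le\sum_{j\neq i}\mu_{a,j}. \tag{3.4}$$

*Then $\mu=0$.*

*Proof* Suppose $\Sigma=\gamma(\operatorname{supp}\mu)$ is nonempty. Choose a source in $S_0$ lying on none of the following lines:

- supporting lines of $\Sigma$ that meet it in more than one point;
- tangents at double points;
- tangents at points where $k=0$.

The first two families are countable. The two points where the tangent at $s$ meets $S$ depend smoothly on $s$, with zero derivative where $k=0$. By Sard's theorem, the third family excludes only a null set of sources.

An outermost ray from this source that meets $\Sigma$ does so at a single point $x_0$. Nearby rays meet $\Sigma$ only near $x_0$. They have at most two intersection parameters there, since the contact at $x_0$ consists of at most two transversal branches or of one quadratic tangency. Turning the ray slightly about $x_0$, we obtain a transversal ray from $S_0$ containing exactly one or two parameters of $\operatorname{supp}\mu$.

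On a small box around it, the other sheets carry no mass. A single parameter contradicts (3.4). So there are two, $s_1$ and $s_2$, and

$$\mu_{a,1}=\mu_{a,2}\qquad(a\in S'). \tag{3.5}$$

Suppose first that $\gamma(s_1)=\gamma(s_2)$. If both parameters are isolated in $\operatorname{supp}\mu$, they are atoms, and (3.5) makes $\lambda_a(s_1)/\lambda_a(s_2)$ locally constant in $a$. This is impossible for independent tangents. Otherwise we pass to a ray of the same box through a nearby support parameter whose image is not a double point. Hence we may assume $\gamma(s_1)\ne\gamma(s_2)$.

For $s$ on the second sheet, let $\pi_a(s)$ be the parameter of the first sheet on the same ray from $a$. For $g$ supported near $s_1$, (3.5) reads

$$\int g\,d\mu=\int g(\pi_a(s))\,\ell(a,s)\,d\mu(s),$$

with $\ell$ smooth and positive. Since the two points are distinct, $\partial_a\pi_a\ne0$. Average in $a$ against a smooth bump centered at the given source, and change variables from $a$ to $\pi_a(s)$. This shows that $\mu$ has a smooth density near $s_1$. The density is positive at $s_1$ because $s_2\in\operatorname{supp}\mu$.

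The same holds at $s_2$. Now (3.5) contradicts Lemma 3.1. □

**Proposition 3.3** *There are finitely many boxes and constants $h,C>0$ such that, for every $h$-dense $\Theta$ and every $f\in W^{\sigma,1}(\Gamma)$,*

$$\|f\|_\sigma\le C\|f\|_{L^1}+C\max\|R_af\|_{W^{\sigma,1}(I)}. \tag{3.6}$$

*The maximum is over these boxes $S'\times I$ and over $a\in\Theta\cap S'$.*

*Proof* Take a box, a sheet $i$, and a continuous $\Psi\ge0$ with compact support in the box. Let $\epsilon_i=1$, and $\epsilon_j=-1$ for $j\ne i$. The function

$$K(a,s)=\sum_j\epsilon_j\,\mathbf 1_{s_j(a,I)}(s)\,\Psi(a,T_a(s))\,\rho_a(s)^{\sigma-1}\lambda_a(s)^{-\sigma}$$

is continuous on $S_0\times\Gamma$. Finite sums of the functions $\int K(a,\cdot)\,da$ form a convex cone in $C(\Gamma)$.

This cone contains a strictly positive function. Otherwise the separation theorem gives a probability measure $\mu$ with $\iint K\,da\,d\mu\le0$ for every $K$. Concentrating $\Psi$ near one source and using continuity in $a$ gives (3.4), contrary to Lemma 3.2. Fix $K_1,\dots,K_l$ with $\sum_n\int K_n\,da\ge2$.

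Next, for $I'\Subset I$ and uniformly in $a\in S'$,

$$\Big\|\mathcal D\big((f/\lambda_a)\circ s_j\big)-\big(\rho_a^\sigma\lambda_a^{-1-\sigma}\mathcal Df\big)\circ s_j\Big\|_{L^1(I')}\le C\|f\|_{L^1}. \tag{3.7}$$

Indeed, $|\partial_ts_j|=\rho_a/\lambda_a$, and

$$\frac1{|t-t'|^{1+\sigma}}=\frac{|\partial_ts_j(t)|^\sigma\,|\partial_ts_j(t')|}{|s_j(t)-s_j(t')|^{1+\sigma}}+O(|t-t'|^{-\sigma}).$$

Freezing the factor $1/\lambda_a$ also produces an error kernel $O(|t-t'|^{-\sigma})$, which is integrable. The part of $\mathcal Df$ coming from outside $s_j(a,I)$ has a bounded kernel when $t\in I'$. This proves (3.7).

By subadditivity of $\mathcal D$ and (3.1),

$$\sum_j\epsilon_j\,\mathcal D\big((f/\lambda_a)\circ s_j\big)\le\mathcal D(R_af).$$

Multiply by $\Psi$, integrate in $t$, and use (3.7) to get

$$\int K(a,s)\,\mathcal Df(s)\,ds\le C\|R_af\|_{W^{\sigma,1}(I)}+C\|f\|_{L^1}.$$

Sum over $K_1,\dots,K_l$ and over $a\in\Theta$, weighting each source by the length of its Voronoi cell in $S_0$. The Riemann sums in $a$ converge uniformly in $s$ as $h\to0$. For small $h$ the left side is therefore at least $\|\mathcal Df\|_{L^1}$. □

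We also need to approximate smooth functions by back-projections. We use the uniqueness theorem of [12] in the following form: a smooth function with compact support inside $S$ is zero if its views vanish for all sources in an open arc of $S$.

**Lemma 3.4** *For $\eta\in C^\infty(\overline\Omega)$ and $\varepsilon>0$ there are $h,C>0$ such that every $h$-dense $\Theta$ admits smooth functions $g_a$ with*

$$\Big\|\eta-\sum_{a\in\Theta}\frac{g_a(t_a)}{\rho_a}\Big\|_{C^1(\overline\Omega)}\le\varepsilon,\qquad\sum_{a\in\Theta}\|g_a\|_\infty\le C.$$

*Proof* Regard $g\in C_c^\infty(S_0\times I_0)$ as a function of oriented lines. Its integral over the directions of the lines through $x$ is

$$g^\sharp(x)=\int_{S_0}g(a,t_a(x))\,\frac{\cos t_a(x)}{\rho_a(x)}\,da .$$

Riemann sums converge to this integral in $C^1(\overline\Omega)$. So it suffices to show that the functions $g^\sharp$ are dense.

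Let a distribution $F$ supported in $\overline\Omega$ annihilate them, and let $F_r$ be its mollification. If $g$ is supported in a fixed compact subset of $S_0\times I_0$, small translates of $g^\sharp$ are again of this form. Thus $\int F_r\,g^\sharp\,dx=0$ for small $r$. By (2.1), the views of $F_r$ vanish on a fixed subarc of $S_0$. Hence $F_r=0$, and $F=0$. □

## 4 Recovery Analysis

Throughout this section $m$ is a lift of $u$, $E=E(m)$ and $\delta=\delta(u)$. No constant depends on $u$, $m$ or $\xi^\dagger$.

### 4.1 Coordinates Near the Lifted Edges

The map $s\mapsto(\gamma(s),\theta_\gamma(s))$ is an embedding. Near its image we use coordinates $(s,d,\varphi)$ defined by

$$x=\gamma(s)+d\,\mathbf n(s),\qquad\theta=\theta_\gamma(s)+\varphi,$$

where $\mathbf n$ is the left unit normal. Then

$$Ls=\frac{\cos\varphi}{1-kd},\qquad Ld=\sin\varphi,\qquad L\varphi=\kappa-k\,Ls. \tag{4.1}$$

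Here $e$ is comparable to $d^2+\varphi^2+(\kappa-k)^2$. Outside any fixed neighborhood of $\{d=\varphi=0\}$ it is comparable to $1+\kappa^2$. By (4.1), a smooth $\psi(x,\theta)$ that vanishes together with its gradient on $\{d=\varphi=0\}$ satisfies

$$|\psi|+|L\psi|\le Ce. \tag{4.2}$$

Let $\psi_0=2k\varphi-2k'd$ and $P=1+k^2+(2k''+k^3-k)d$. From (4.1),

$$\begin{aligned}1+\kappa^2-L\psi_0&=(\kappa-k)^2+1-k^2+(2k^2+2k''d)Ls+2k'(\sin\varphi-\varphi Ls)\\&=(\kappa-k)^2+P\,Ls+O(d^2+\varphi^2).\end{aligned} \tag{4.3}$$

For small $(d,\varphi)$ this is at least $c(1+\kappa^2)$.

Choose a cutoff $\chi_0(d,\varphi)$ with values in $[0,1]$, supported in that region and equal to one near the origin. Taking it to be a slowly varying function of $\log(d^2+\varphi^2)$ makes $|\psi_0L\chi_0|/(1+|\kappa|)$ as small as we wish. Then

$$\Phi:=1+\kappa^2-L(\chi_0\psi_0)\ge c(1+\kappa^2)\ \text{ on }Z,\qquad \int\Phi\,dm=W(m). \tag{4.4}$$

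Fix $N=\{d^2+\varphi^2<r_0^2\}$ so small that, on $N$, we have $\chi_0=1$, $Ls\ge1/2$, $P\,Ls\ge1/2$, and the remainder in (4.3) has modulus at most $1/8$. The proof of Lemma 4.2 imposes a further restriction on $r_0$, depending only on $\gamma$ and the boxes of Proposition 3.3. Fix a cutoff $\chi(d,\varphi)$ with values in $[0,1]$, supported in $N$ and equal to one for $d^2+\varphi^2\le r_0^2/4$.

For smooth $\psi(x,\theta)$ supported in $N$, let $[\psi]$ be the image of the measure $\psi\,Ls\,m$ under $s$. By (2.2),

$$\int\zeta'\,d[\psi]=-\int\zeta(s)\,L\psi\,dm\qquad(\zeta\in C^\infty(\Gamma)).$$

Thus $[\psi]$ is a function of bounded variation on $\Gamma$, and

$$\|[\psi]\|_{BV}\le C\int(|\psi|+|L\psi|)\,dm. \tag{4.5}$$

Let $\xi_i$ be the mean of $[\chi]$ on $\Gamma_i$, and let $f=[\chi d]$. These describe the contrasts and the mean edge displacement of $m$. Since $|L\chi|\le Ce$,

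$$\|[\chi]-\xi_i\|_{L^\infty(\Gamma_i)}\le CE. \tag{4.6}$$

We write $X=|\xi-\xi^\dagger|+\|f\|_\sigma$, which is finite by (4.5).

### 4.2 Linearization of the Data

**Lemma 4.1** *For smooth $\eta$,*

$$\Big|\langle\eta,u-u_\xi\rangle+\int_\Gamma\eta(\gamma)f\,ds\Big|\le C\|\eta\|_{C^1}E. \tag{4.7}$$

*Moreover, $\|u-u_\xi\|_{L^1}\le C\sqrt{W(m)E}$.*

*Proof* Take $\omega=(0,\int_0^{x_1}\eta(z,x_2)\,dz)$, so that $\operatorname{curl}\omega=\eta$ and $\|\omega\|_\infty\le C\|\eta\|_\infty$. On $N$ put $\psi=\int_0^d\omega(\gamma+z\mathbf n)\cdot\mathbf n\,dz$. Then

$$\omega\cdot\tau=L\psi+p(s,d)\,Ls,\qquad p(s,0)=\omega(\gamma)\cdot\gamma',\qquad\partial_dp=-(1-kd)\eta .$$

We have $\int\chi L\psi\,dm=-\int\psi L\chi\,dm$ and $1-\chi\le Ce$. Together with (4.6), this gives

$$\langle\eta,u-u_\xi\rangle=\int\chi\,\big(p(s,d)-p(s,0)\big)Ls\,dm+O(\|\eta\|_\infty E).$$

Taylor expansion in $d$ gives (4.7). The bound $|p(s,d)-p(s,0)|\le C\|\eta\|_\infty|d|$ and the Cauchy–Schwarz inequality give the second assertion. □

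On transversal rays the same expansion holds in a much stronger norm.

**Lemma 4.2** *For each box of Proposition 3.3 and each $a\in S'$,*

$$\|A_a(u-u_\xi)+R_af\|_{BV(I)}\le CE.$$

*Proof* Let $G\in C_c^\infty(I)$ with $\|G\|_\infty\le1$. If $r_0$ is small, the part of $N$ where $t_a\in I$ splits into disjoint pieces, one near each sheet. Near the $j$th piece define

$$\tilde s=s_j(a,t_a(x)),\qquad s^v=s+v(\tilde s-s)\quad(0\le v\le1).$$

We have $\tilde s=s$ when $d=0$. For small $r_0$, uniformly in $a$, it follows that $Ls^v\ge1/4$.

Let $\zeta$ be smooth and supported in $s_j(a,I)$, and let $\widehat\zeta$ be a primitive of it. Testing (2.2) with $\chi\,(\widehat\zeta(\tilde s)-\widehat\zeta(s))$ gives

$$\int\chi\,\big(\zeta(\tilde s)L\tilde s-\zeta(s)Ls\big)\,dm=O(\|\zeta\|_\infty E). \tag{4.8}$$

If $p(x,\theta)$ is smooth and vanishes on $\{d=\varphi=0\}$, then (2.2) and (4.2) give

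$$\begin{aligned}\int\chi p\,\big(\zeta(\tilde s)-\zeta(s)\big)\,dm&=\int_0^1\!\!\int\frac{\chi p\,(\tilde s-s)}{Ls^v}\,L\big(\zeta(s^v)\big)\,dm\,dv\\&=-\int_0^1\!\!\int\zeta(s^v)\,L\Big(\frac{\chi p\,(\tilde s-s)}{Ls^v}\Big)\,dm\,dv=O(\|\zeta\|_\infty E).\end{aligned} \tag{4.9}$$

Now take $\zeta=G\circ T_a$ on the sheet. Put $\varrho(s)=|\gamma(s)-a|$ and $y=\rho_a(x)-\varrho(\tilde s)$. Then $G(t_a)=\zeta(\tilde s)$ and $L\rho_a=\varrho'(\tilde s)L\tilde s+Ly$.

Insert $\chi$ in (2.4), at a cost $O(E)$. Apply (4.8) to $\zeta\varrho'$, and (4.9) with $p=Ly$. After one more integration by parts,

$$\int G'A_au\,dt=\sum_j\Big(-\int\zeta\varrho'\,[\chi]\,ds+\int\zeta'\,[\chi y]\,ds\Big)+O(E).$$

By (4.6), the first terms sum to $\int G'A_au_\xi\,dt+O(E)$.

Comparing the area elements in the coordinates $(s,d)$ and $(\rho_a,t_a)$ gives $y=-d/(\varrho T_a')+O(d^2)$. By (4.2) and (4.5), the quadratic remainder contributes $O(E)$ to the variation of $[\chi y]$ on the sheet. So the second terms sum to

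$$-\int G'(T_a)\,\frac f\varrho\,ds+O(E)=-\int G'R_af\,dt+O(E).$$

This bounds the variation of $A_a(u-u_\xi)+R_af$ on $I$ by $CE$. Its integral against a fixed bump $g\in C_c^\infty(I)$ of integral one is $O(E)$, by (4.7) with $\eta=g(t_a)/\rho_a$. The lemma follows. □

**Lemma 4.3** *For every smooth $\eta$ and $\varepsilon>0$, all sufficiently dense $\Theta$ satisfy*

$$|\langle\eta,u-u^\dagger\rangle|\le\varepsilon(X+E)+C_{\eta,\varepsilon}\,\delta. \tag{4.10}$$

*Furthermore, there is a constant $C_1$ such that all sufficiently dense $\Theta$ satisfy*

$$X\le C_1(E+\delta). \tag{4.11}$$

*Proof* By (4.7), $|\langle\eta,u-u^\dagger\rangle|\le C\|\eta\|_{C^1}(X+E)$. Apply this to the approximation error in Lemma 3.4, and apply (2.1) to the approximant. This proves (4.10).

Proposition 3.3 and Lemma 4.2 give

$$X\le C_0\big(|\xi-\xi^\dagger|+\|f\|_{L^1}+E+\delta\big). \tag{4.12}$$

Consider the linear functionals

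$$\Lambda_\eta(z,g)=\langle\eta,u_z\rangle-\int\eta(\gamma)g\,ds$$

on pairs of a contrast vector $z$ and a function $g\in L^1(\Gamma)$. They separate points. Indeed, if all of them vanish, the function $u_z$ equals a measure carried by the edges, so both are zero. Since $\gamma$ is injective off a finite set, $g=0$. The jumps of $u_z$ give $z=0$.

The embedding $W^{\sigma,1}(\Gamma)\subset L^1(\Gamma)$ is compact. A finite covering argument therefore gives $\eta_1,\dots,\eta_l$ such that

$$C_0\big(|\xi-\xi^\dagger|+\|f\|_{L^1}\big)\le\tfrac14X+\sum_n|\Lambda_{\eta_n}(\xi-\xi^\dagger,f)|.$$

By (4.7) and (4.10), the last sum is at most $X/4+C(E+\delta)$ for sufficiently dense $\Theta$. Substitution in (4.12) proves (4.11). □

### 4.3 An Approximate Calibration

**Lemma 4.4** *There is $c_1>0$ with the following property. For every $\varepsilon>0$ there is a smooth $\eta$ such that every lift satisfies*

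$$W(m)-W(m^\dagger)\ge c_1E-\varepsilon X+\langle\eta,u-u^\dagger\rangle. \tag{4.13}$$

*Proof* Choose a smooth $\beta:\Gamma\to[0,1]$ that vanishes near the parameters of the double points, and such that $\{\beta\ne1\}$ has small length $\ell$.

For a small $r_1<r_0$, the tube $V=\{s\in\operatorname{supp}\beta,\ |d|\le r_1\}$ is embedded in $\Omega$ and meets the edges only in its own core $d=0$. Over $V$ we use the coordinates $(s,d,\varphi)$ for all angles $\varphi$. Constants depending on $\beta$ and $V$ are written $C_\beta$.

Let $H$ be smooth and supported in $[-1,1]$, with $H(0)=1$ and $0\le H(z)\le1-z^2$ there. For $0<r<\min(r_1^2,r_0/4)$ write $H_r=H(d/r)$, and define

$$\omega=\beta^2H_rP\,\nabla s\ \text{ on }V,\qquad\eta=\operatorname{curl}\omega,$$

with $\omega=0$ elsewhere. In the tube coordinates, split $\omega\cdot\tau=F_1+F_2$, where

$$F_1=\chi(d,\varphi)\,\beta^2H_rP\,Ls,\qquad F_2=(1-\chi(d,\varphi))\,\beta^2H_rP\,Ls .$$

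On $N$ define

$$F_0=\chi\,(1-\beta^2)P\,Ls,\qquad\vartheta=1-\chi+\chi\beta^2(1-H_r),$$

and set both to zero off $N$. With $\Xi=\Phi-F_0-F_1$, we obtain from (4.4)

$$W(m)=\int(\Xi-F_2)\,dm+\int F_0\,dm+\langle\eta,u\rangle. \tag{4.14}$$

*Step 1: a pointwise bound.* Off $N$ we have $\Xi=\Phi\ge ce$. On $N$, by (4.3),

$$\Xi=(\kappa-k)^2+\vartheta P\,Ls+O(d^2+\varphi^2).$$

Where $\vartheta\ge1/2$, this is at least $(\kappa-k)^2+\vartheta/4$. Where $\vartheta<1/2$, we have $\chi>1/2$, and either $\beta\ne1$ or $|d|\le r$. Also, $F_2>0$ requires $|d|\le r$ and $r_0/4\le|\varphi|\le\pi/2$. Hence

$$\Xi-F_2\ge c(e+\vartheta)-C\chi\,(d^2+\varphi^2)\mathbf 1_{\{\beta\ne1\}}-C\beta^2(d^2+\sin^2\varphi)\mathbf 1_{\{|d|\le r\}}. \tag{4.15}$$

The last term is taken in the tube coordinates. The constants $c,C$ do not depend on $\beta$ or $r$.

*Step 2: the negative terms.* By (4.2) and (4.5), $\|[\chi(d^2+\varphi^2)]\|_\infty\le CE$. Thus the first negative term in (4.15) has integral at most $C\ell E$ in modulus.

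For the second, put $E_1=E+\int\vartheta\,dm$. Over $V$ we have $\min(d^2,r^2)\le r^2(1-H_r)$. Where the tube coordinates satisfy $d^2+\varphi^2<r_0^2$, we have $\beta^2(1-H_r)\le\vartheta$. Elsewhere over $V$, we have $e\ge1/C_\beta$. Therefore

$$\int_V\beta^2\min(d^2,r^2)\,dm\le C_\beta r^2E_1. \tag{4.16}$$

Choose a smooth $B(d)$ supported in $|d|\le\sqrt r$ such that

$$B(d)=d\ \text{ for }|d|\le r,\qquad|B|\le2\min(|d|,r),\qquad B'\ge-C\sqrt r.$$

Testing (2.2) with $\beta^2B\sin\varphi$ gives

$$\int\beta^2B'\sin^2\varphi\,dm=-\int\beta B\,\big(\beta\cos\varphi\,L\varphi+2\beta'\sin\varphi\,Ls\big)\,dm .$$

Over $V$ we have $|\sin\varphi|+|L\varphi|\le C_\beta\sqrt e$. The Cauchy–Schwarz inequality and (4.16) yield

$$\int_{|d|\le r}\beta^2(d^2+\sin^2\varphi)\,dm\le C_\beta\sqrt r\,E_1 .$$

Thus, for all small $\ell$ and then sufficiently small $r$,

$$\int(\Xi-F_2)\,dm\ge\tfrac c2E.$$

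*Step 3: comparison with $m^\dagger$.* The functions $\Xi$ and $F_2$ vanish on $\operatorname{supp}m^\dagger$. Moreover,

$$\int F_0\,d(m-m^\dagger)=\sum_i\int_{\Gamma_i}(1-\beta^2)\Big((1+k^2)([\chi]-\xi_i^\dagger)+(2k''+k^3-k)f\Big)ds .$$

By (4.6) and the embedding $W^{\sigma,1}\subset L^{1/(1-\sigma)}$, this has modulus at most $C\ell E+C\ell^\sigma X$.

Subtract (4.14) for $m^\dagger$ from (4.14) for $m$. For small $\ell$ we obtain (4.13) with $c_1=c/4$. □

*Proof of Theorem 2.2* Take $\varepsilon=c_1/(4C_1+2)$ and the function $\eta$ of Lemma 4.4. Choose $h$ so that (4.11) holds, and so that (4.10) holds for this $\eta$ and $\varepsilon$. Then

$$W(m)-W(m^\dagger)\ge c_1E-\varepsilon(2X+E)-C\delta\ge\tfrac{c_1}2E-C'\delta,$$

which is (2.5). Lemma 4.1 and (4.11) give (2.6).

If $Au=b$, then $\delta=0$, and every lift of $u$ satisfies $W(m)\ge W(m^\dagger)+cE$. So $J(u^\dagger)=W(m^\dagger)$ is the optimal value of (1.1). An optimal lift of any minimizer has $E=0$, and (2.6) gives $u=u^\dagger$. □

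## 5 Applications

### 5.1 The Shepp–Logan Phantom

The phantom of [16] is a linear combination of the indicator functions of ten ellipses. With the standard parameters, three pairs of boundary curves meet. They do so transversally, and no point lies on three curves. Theorem 2.2 therefore applies.

**Corollary 5.1** *Let $\Omega$ contain the support of the Shepp–Logan phantom, and let $S_0$ be any nonempty open arc of $S$. For every sufficiently large $K$, the phantom is the unique minimizer of (2.3) given its views from $K$ equally spaced sources in $S_0$.*

### 5.2 Noisy Data

**Theorem 5.2** *Under the assumptions of Theorem 2.2, suppose that $\max_a\|b_a^\varepsilon-b_a\|_{L^1}\le\varepsilon\le1$. Every minimizer $u^\varepsilon$ of $J$ subject to $\max_a\|A_au-b^\varepsilon_a\|_{L^1}\le\varepsilon$ satisfies*

$$\|u^\varepsilon-u^\dagger\|_{L^1}\le C\varepsilon^{(1-\sigma)/2},$$

*where $C$ may now also depend on $\xi^\dagger$.*

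*Proof* Since $J(u^\varepsilon)\le J(u^\dagger)$, the residuals $A_au^\varepsilon-b_a$ are bounded in $BV$. Their $L^1$ norms are at most $2\varepsilon$. The inequality $\|v\|_\sigma\le C\|v\|_{L^1}^{1-\sigma}\|v\|_{BV}^\sigma$ gives $\delta\le C\varepsilon^{1-\sigma}$. For an optimal lift, (2.5) gives $E\le C\delta$. Now apply (2.6). □

### 5.3 Convergence of the Primal-Dual Iteration

Take $\sigma=1/5$ and the Hilbert space $Y=H^{1/4}(I_0)^\Theta$. On a bounded interval, $BV$ embeds compactly in $H^{1/4}$, which embeds in $W^{\sigma,1}$. Thus $Au\in Y$ whenever $J(u)<\infty$, and $\delta(u)\le C\|Au-b\|_Y$.

In this setting, Algorithm $(A_0)$ of [19] with a scalar dual step reads

$$\begin{cases}u^{n+1}\in\arg\min_u\Big(J(u)-\langle y^n,Au\rangle_Y+\frac\alpha2\|Au-b\|_Y^2+\frac12\|u-u^n\|_Q^2\Big),\\[2pt] y^{n+1}=y^n+\nu\,(b-Au^{n+1}).\end{cases} \tag{5.1}$$

Here $Q$ is a bounded, self-adjoint, positive semidefinite operator on $L^2(\Omega)$. The choice $Q=0$, $\nu=\alpha$ is Bregman iteration. Minimizers exist because the sublevel sets of $J$ are compact in $L^1$ and bounded in $L^2$, and $A$ is continuous on them into $Y$.

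**Theorem 5.3** *Let $u^\dagger$ and $\Theta$ be as in Theorem 2.2 with $\sigma=1/5$. Then:*

- *There is $\bar y\in Y$ such that $(u^\dagger,\bar y)$ is a saddle point of $J(u)-\langle y,Au-b\rangle_Y$.*
- *If $0<\nu<2\alpha$, every sequence generated by (5.1) satisfies $J(u^n)\to J(u^\dagger)$ and $\sum_n\|u^n-u^\dagger\|_{L^1}^2<\infty$.*

*Proof* For $v\in Y$ and a sufficiently large constant $C$, define

$$p(v)=\inf\big\{W(m)-cE(m)-J(u^\dagger)+C\|Au-b-v\|_Y\big\},$$

where the infimum is over all images $u$ and their lifts $m$. Since $W$ and $E$ are linear in $m$, the function $p$ is convex. By (2.5), it is finite and Lipschitz, with $p(0)=0$. Any $\bar y\in\partial p(0)$ satisfies, for an optimal lift $m$ of $u$,

$$\Delta(u):=J(u)-J(u^\dagger)-\langle\bar y,Au-b\rangle_Y\ge cE(m). \tag{5.2}$$

This proves the first assertion.

For the second we use the energy argument of [19, Theorem 4.1]. Put $r^n=Au^n-b$ and

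$$V_n=\tfrac12\|u^n-u^\dagger\|_Q^2+\tfrac1{2\nu}\|y^n-\bar y\|_Y^2.$$

The optimality condition in (5.1), tested with $u^\dagger$, gives

$$\Delta(u^{n+1})\le\langle y^n-\bar y,r^{n+1}\rangle_Y-\alpha\|r^{n+1}\|_Y^2-\langle Q(u^{n+1}-u^n),u^{n+1}-u^\dagger\rangle .$$

Expanding the squares, we get

$$\Delta(u^{n+1})+\big(\alpha-\tfrac\nu2\big)\|r^{n+1}\|_Y^2\le V_n-V_{n+1}.$$

Hence $\Delta(u^n)$ and $\|r^n\|_Y^2$ are summable over $n\ge1$, and $J(u^n)\to J(u^\dagger)$. By (2.6) and (5.2),

$$\|u^n-u^\dagger\|_{L^1}^2\le C\big(\Delta(u^n)+\|r^n\|_Y^2\big),$$

which completes the proof. □

### 5.4 Comparison with Total Variation

The standard corner-cutting argument (see [6]) shows that the first assertion of Theorem 5.3 fails for TV as soon as two edges cross.

Near a double point, $u^\dagger$ takes its largest value on a sector of opening less than $\pi$. Cut a triangle of size $\varepsilon$ from the tip of this sector, and lower $u^\dagger$ on it by the smaller of the two jumps. The resulting image $u_\varepsilon$ satisfies $\mathrm{TV}(u_\varepsilon)\le\mathrm{TV}(u^\dagger)-c\varepsilon$.

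The functions $A_a(u_\varepsilon-u^\dagger)/\varepsilon$ are bounded in $BV$ and tend to zero in $L^1$. Thus $\|Au_\varepsilon-b\|_Y=o(\varepsilon)$. For any finite $\Theta$, no $y\in Y$ makes $(u^\dagger,y)$ a saddle point of the TV Lagrangian.

## 6 Conclusions

For the convexified elastica energy, finitely many fan-beam views recover every piecewise constant image of Definition 2.1 exactly, crossings included. The sources need only be sufficiently dense in some arc of a surrounding circle. With residuals in $H^{1/4}$, the saddle point assumed in the Bregman framework then exists, and the iteration converges to the true image.

The proof uses separation and compactness. It gives no explicit number of views and no bound on how the constants grow as the arc shrinks. Lemma 3.1 uses the curvature of the source circle and does not apply to parallel beams. Corners, junctions and explicit view counts require further ideas.
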